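# Total Non-identifiability in Coalescent Models of Molecular Fitness and Phylogeny

Claude

*Autonomous unpublished manuscript*

**Abstract**

Homologous sequences are shaped both by fitness and by shared ancestry. Weinstein et al. [2022] showed that the two are confounded: exchangeable sequence data can always be explained by some fitness landscape together with infinitely long branches. We prove that fitness remains non-identifiable when the prior on phylogenies is known, and that *every* landscape is then an alternative. On a finite sequence space, under any Λ-coalescent with $\int r^{-2}\Lambda(dr)=\infty$, all fitness landscapes give mutually absolutely continuous laws for the infinite dataset. Hence no non-constant feature of fitness can be consistently estimated, in any parametric model. For measures Λ with no atom at 1, this equivalence holds on all finite sequence spaces exactly when 0 lies in the support of Λ. The proof shows that the limiting sequence frequencies have a positive density, a property that earlier work on coalescent inference assumed. We also construct an exchangeable prior under which fitness is identifiable.

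## 1 Introduction

Generative models of protein families are used to estimate fitness by treating the frequency of a sequence as a proxy for how well it works. Weinstein et al. [2022] studied this practice in models that include both selection and phylogeny. Their non-identifiability theorem (their Thm. 3.2) says that exchangeable leaf sequences are conditionally i.i.d. from a random distribution $p_0$. The data can therefore also be explained by infinitely long branches and a log fitness proportional to $\log p_0$.

That theorem supplies one competing landscape. The competitor depends on the data, usually lies outside any given parametric family, and requires a phylogeny to which standard priors give probability zero. One could therefore hope to recover fitness by committing to a tree prior and a parametric model, or at least to recover part of it, such as the sign of one mutation's effect. We show that for essentially all Λ-coalescent priors neither is possible.

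**Technical summary** First, we show that the law of $p_0$ has the same null sets as Lebesgue measure on the simplex. This holds for every irreducible substitution process, with no regularity condition on Λ (Thm. 3.1). Second, we deduce that the likelihood ratio between any two landscapes converges to a finite, nonzero limit (Cor. 3.2). Third, we show that our hypothesis on the prior, which is narrower than exchangeability, cannot be dropped. The conclusion fails on large sequence spaces if Λ is supported away from 0, and one exchangeable prior makes fitness fully identifiable (Thm. 3.3). Fourth, we show that the misspecification assumed in the "blessings of misspecification" theorem of Weinstein et al. [2022] occurs almost surely (Sec. 4).

## 2 Models of Fitness and Phylogeny

In this section we specify the model and the sense in which we use the word identifiable.

**Joint fitness and phylogeny models** Let $\mathcal X$ be a finite set of $d\ge2$ sequences. Let $\Delta$ be the simplex of distributions on $\mathcal X$, written as row vectors, with relative interior $\Delta^\circ$ and vertices $e_x$. Along each branch of a phylogeny, sequences evolve with an irreducible rate matrix $Q$. The root is drawn from the stationary distribution $p^\infty$, and the data $X_1,X_2,\dots$ are the sequences at the leaves.

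Each log fitness function $f:\mathcal X\to\mathbb R$ has an irreducible rate matrix $Q_f$ with

$$p^\infty(x)\propto\exp(\beta f(x)),$$

where $\beta>0$ is fixed [Sella and Hirsh, 2005]. We assume nothing else about $f\mapsto Q_f$. In particular, epistasis is arbitrary, and $Q_f$ may allow only point mutations.

**Coalescent priors** Let Λ be a nonzero finite measure on $[0,1]$. In the Λ-coalescent, when there are $b$ lineages, each set of $k\ge 2$ of them merges at rate $\int r^{k-2}(1-r)^{b-k}\Lambda(dr)$ [Pitman, 1999, Sagitov, 1999]. A multiple merger can be read as a binary tree with edges of length zero.

**Assumption 2.1** (Small mergers). *At least one of the following holds:*

*(i) $\int r^{-2}\Lambda(dr)=\infty$, where an atom at $0$ makes the integral infinite;*

*(ii) $\Lambda(\{1\})=0$ and $\Lambda((0,1/d])>0$.*

The assumption covers Kingman's coalescent ($\Lambda=\delta_0$) and every Beta coalescent. The latter include the Bolthausen–Sznitman coalescent, a model of rapid adaptation [Neher and Hallatschek, 2013].

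**The data distribution** Write $\mathbb P_{\Lambda,Q}$ for the law of $(X_1,X_2,\dots)$, with the unobserved phylogeny integrated out. By de Finetti's theorem, the empirical distribution converges a.s. to a random $p_0\in\Delta$, and

$$\mathbb P_{\Lambda,Q}=\int p^{\otimes\infty}\,m_{\Lambda,Q}(dp),\tag{1}$$

where $m_{\Lambda,Q}$ is the law of $p_0$. As in Weinstein et al. [2022], identifiability refers to what can be recovered from one infinite dataset. We write $\mu\sim\mu'$ when two measures have the same null sets.

## 3 Non-identifiability

In this section we show that no landscape can be excluded, and then determine how far this conclusion extends.

**Theorem 3.1** (Total non-identifiability). *Under Asm. 2.1, for every irreducible $Q$,*

$$m_{\Lambda,Q}\sim\text{Lebesgue measure on }\Delta.$$

*Consequently, if $\Lambda$ and $\tilde\Lambda$ satisfy Asm. 2.1 (they may be equal), then for all fitness functions $f$ and $\tilde f$,*

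$$\mathbb P_{\Lambda,Q_f}\sim\mathbb P_{\tilde\Lambda,Q_{\tilde f}}.$$

The first statement is proved in Appx. B.1–B.2. The second follows from it by Eqn. 1.

**Corollary 3.2** (Limits on inference). *Fix Λ satisfying Asm. 2.1 and any $f,\tilde f$.*

*(a) The likelihood ratio of $\tilde f$ to $f$ based on $X_{1:N}$ converges a.s. to a limit in $(0,\infty)$.*

*(b) There is a $c>0$, independent of $N$, such that the two error probabilities of any test between $f$ and $\tilde f$ sum to at least $c$.*

*(c) If a real functional $g$ has $g(f)\ne g(\tilde f)$, then no estimator of $g$ is consistent at both $f$ and $\tilde f$.*

*Proof.* Let $m,\tilde m$ be the two laws of $p_0$. By Eqn. 1, the likelihood ratio of the infinite dataset is $(d\tilde m/dm)(p_0)\in(0,\infty)$. The finite-sample ratios are its conditional expectations, so (a) follows by martingale convergence. Part (b) holds with $c=\int\min(dm,d\tilde m)$. A consistent estimator would give tests violating (b), which proves (c). □

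For example, take $\tilde f=-f$ with $f$ non-constant. Even someone told that the truth is one of these two cannot decide consistently whether the fittest sequence is in fact the least fit. The reason is that an infinite dataset amounts to a single draw of $p_0$, and ancestry makes that draw random in every direction of the simplex.

Thm. 3.1 extends at once to any tree prior with the same null sets as a mixture of coalescents satisfying Asm. 2.1. One example is Kingman's coalescent with finitely many changes in population size, since only finitely many lineages remain at the first change.

**The role of the prior** Some condition beyond exchangeability is necessary.

**Theorem 3.3** (Sharpness).

*(a) Suppose $r_0=\min\operatorname{supp}\Lambda>0$ and $d>1+1/r_0$. Then for every $f$ there is an $\tilde f$ with $\mathbb P_{\Lambda,Q_f}\not\sim\mathbb P_{\Lambda,Q_{\tilde f}}$.*

*(b) There are an exchangeable prior on phylogenies of height 1 and a Borel map $\Phi$ such that $\Phi(p_0)=p^\infty$ a.s., for every irreducible $Q$.*

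The proof is in Appx. B.3. When $\Lambda(\{1\})=0$, part (a) and Thm. 3.1 give an exact criterion: all landscapes yield equivalent laws, on every finite sequence space, if and only if $0\in\operatorname{supp}\Lambda$. Under the prior in part (b), one infinite dataset determines $f$ up to an additive constant, even if the mutation rates are unknown. This is compatible with the theorem of Weinstein et al. [2022], whose alternative explanation replaces the prior.

## 4 Blessings of misspecification

Weinstein et al. [2022] (their Thm. 4.1) showed that projecting $p_0$ onto a log-convex model containing $p^\infty$ brings it strictly closer to $p^\infty$. They assume that the projection exists and that $p_0$ lies outside the model. For exponential families, both assumptions now follow from the evolutionary model.

**Corollary 4.1** (Almost sure blessing). *Let Asm. 2.1 hold, and let $\mathcal M$ be a full exponential family of dimension less than $d-1$ containing $p^\infty$. Then a.s. $q^*=\operatorname{argmin}_{q\in\mathcal M}\mathrm{KL}(p_0\|q)$ exists, is unique, and satisfies*

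$$\mathrm{KL}(q^*\|p^\infty)<\mathrm{KL}(p_0\|p^\infty).$$

*Proof.* Both $\mathcal M$ and $\partial\Delta$ are Lebesgue null, so $p_0\in\Delta^\circ\setminus\mathcal M$ a.s. For such $p_0$ the projection exists and is unique, and $\mathrm{KL}(p_0\|p^\infty)=\mathrm{KL}(p_0\|q^*)+\mathrm{KL}(q^*\|p^\infty)$ [Csiszár, 1975]. The first term on the right is positive. □

## 5 Related Work

Besides Weinstein et al. [2022], the closest work is Koskela et al. [2018], who study inference of Λ with the mutation process known. They observe that infinite contemporaneous data reduce to one draw from $m_{\Lambda,Q}$, and conclude that the posterior is inconsistent. Cor. 3.2 uses the same reduction. They assume that $m_{\Lambda,Q}$ has a density and treat that density as positive. Thm. 3.1 proves both properties under Asm. 2.1, and the proof of Thm. 3.3(a) shows that positivity can otherwise fail.

For $\Lambda=\delta_0$, a positive density follows from classical elliptic theory, and we claim no novelty in that case. Der and Plotkin [2014] and Griffiths [2014] give moment recursions and, for two alleles, special solutions and an integral equation for the density. Ho and Ané [2013] prove non-estimability for a Gaussian trait on a known tree. For related branching processes, Friesen et al. [2018] obtain densities and Li et al. [2026] obtain the strong Feller property, under non-degeneracy conditions on the noise. In our setting the process is multidimensional, its jump rates depend on the state, and its jump measure may be singular, of infinite variation, and arbitrarily irregular across scales.

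The proof borrows several techniques:

- doubling of variables [Ishii and Lions, 1990];
- coupling by change of measure [Arnaudon et al., 2006];
- integration by parts in jump times [Carlen and Pardoux, 1990];
- the use of drift to turn random jump times into a density [Nourdin and Simon, 2006];
- a density-point argument for self-similar measures [Mauldin and Simon, 1998].

## 6 Discussion

Under Asm. 2.1, knowing the tree prior, the mutation process and the parametric form of fitness does not make any feature of fitness consistently estimable. The data can still be informative. The constant in Cor. 3.2 may be very small for long sequences, and we have not bounded its dependence on $d$. What the theorem rules out is driving the error to zero by collecting more present-day sequences from one family. Observed phylogenies, serial samples, infinite sequence spaces and coalescents with simultaneous mergers are outside its scope.

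## A Frequency dynamics

Multiplying Λ and $Q$ by the same constant does not change the law of the data, so we take $\Lambda([0,1])=1$. Put $\nu(dr)=r^{-2}\Lambda(dr)$ on $(0,1]$. A *jump of size $r$ and type $x$* is the map $J_{r,x}p=(1-r)p+re_x$. We call $p\mapsto pe^{tQ}$ the *flow*.

We use two standard facts [Donnelly and Kurtz, 1999, Birkner et al., 2009].

1. There is a càdlàg Feller process $Z_t$ on $\Delta$, the Λ-Fleming–Viot process, that solves the martingale problem on $C^2(\Delta)$ for
$$L\phi(p)=pQ\cdot\nabla\phi+\frac{\Lambda(\{0\})}2\sum_{x,y}p_x(\delta_{xy}-p_y)\partial_x\partial_y\phi+\int\sum_xp_x[\phi(J_{r,x}p)-\phi(p)]\,\nu(dr).$$
2. Run the coalescent to height $t$, give the lineages present there i.i.d. sequences from $p$, and evolve these to the leaves with $Q$. The limiting empirical distribution of the leaves has the law of $Z_t$ started from $p$.

Above height $t$, the remaining lineages merge as an independent Λ-coalescent. By Eqn. 1 and fact 2, $m=m_{\Lambda,Q}$ is therefore invariant for $Z$. Define the resolvent

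$$U_\lambda F(p)=\int_0^\infty e^{-\lambda t}\,\mathbb E_pF(Z_t)\,dt,\qquad\lambda\ge1.$$

Invariance gives $\int L\phi\,dm=0$ and $\int\lambda U_\lambda F\,dm=\int F\,dm$.

The operator $L$ preserves the polynomials on $\Delta$ of degree at most $k$, for each $k$. So if $F$ is a polynomial, then $U_\lambda F$ is a polynomial and $LU_\lambda F=\lambda U_\lambda F-F$.

## B Proofs

### B.1 Continuity of the resolvent

**Proposition B.1.** *Under Asm. 2.1(i), $U_\lambda F$ is continuous on $\Delta^\circ$ for every bounded Borel $F$.*

*Outline: We bound a modulus of continuity one scale at a time. Lemma B.2 handles scales at which jumps are frequent. Lemmas B.3 and B.4 cross the other scales by moving the times of a few larger jumps. We then show that the errors are summable.*

Suppose first that $\Lambda(\{0\})>0$. The number $B_t$ of lineages at any height $t>0$ is then finite, by comparison with Kingman's coalescent. By fact 2, the laws of $Z_t$ started from $p$ and $p'$ differ in total variation by at most $\mathbb E\min(1,B_t\|p-p'\|_1)$. Dominated convergence gives the proposition.

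For the rest of Appx. B.1, $\Lambda(\{0\})=0$ and $\nu$ is infinite.

**Notation** For $0<\rho<1$ let

$$n(\rho)=\nu((\rho,1]),\qquad R(\rho)=\int_{(\rho,1]}r\,\nu(dr),\qquad V(\rho)=\Lambda((0,\rho]).$$

Then $0<V(\rho)\le1$, and by Cauchy–Schwarz

$$\rho\, n(\rho)\le R(\rho)\le\sqrt{n(\rho)}\le1/\rho.$$

Fix $z\in\Delta^\circ$. With $|\cdot|$ the Euclidean norm, put

$$a=\tfrac14\min_xz_x,\qquad K=\{p\in\Delta:\min_xp_x\ge a\},\qquad\Psi(p)=2|p-z|^2/a^2,\qquad B=4\sqrt d.$$

If $\Psi(p)<2$ then $\min_xp_x>3a$. Constants $C$ depend only on $Q$ and $z$.

Let $u$ be any polynomial with $|u|\le1$ and $|Lu|\le2$ on $\Delta$. Define

$$\omega(\delta)=\max\{u(p)-u(p')-\Psi(p):p,p'\in\Delta,\ |p-p'|\le\delta\}.$$

This function is nondecreasing, takes values in $[0,2]$, and has $\omega(0+)=0$. We will show that $\omega(\delta)\to0$ uniformly in $u$.

**Changing the law of jump types** Fix $p'\in\Delta$. For each $r$, let $q(r)$ be a distribution that either equals $p'$ or lies in $K$. Suppose $I=\int|q(r)-p'|^2\nu(dr)<\infty$. Let $\tilde L$ be the operator $L$ at $p'$, with jumps of size $r$ having type law $q(r)$. For $0<\kappa\le1$,

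$$\tilde L(u-\kappa u^2)(p')\le6+CI/\kappa.\tag{2}$$

To see this, put $\Gamma=\int\sum_xq_x(r)[u(J_{r,x}p')-u(p')]^2\nu(dr)$. Cauchy–Schwarz gives $|\tilde Lu|\le2+\sqrt{I\Gamma/a}$. The left side of Eqn. 2 equals $(1-2\kappa u)\tilde Lu-\kappa\Gamma$, which is at most $6+3\sqrt{I\Gamma/a}-\kappa\Gamma$. Now maximize over $\Gamma$.

**Lemma B.2** (Halving the scale). *Let $S(\rho)=\max(R(\rho),\sqrt{V(\rho)}/\rho)$. Then*

$$\omega(2B\rho)\le\omega(B\rho)+CS(\rho)^{-1/2}.$$

*Proof.* We drop the argument $\rho$ from $R,V,S$. Since $\omega\le2$, we may assume $S$ is large, so $\rho\le1/S$ is small. Let $\kappa=C_1S^{-1/2}\le1$, where $C_1\ge1$ is chosen below. Write $D=p-p'$ and $v=u-\kappa u^2$, and set

$$G(p,p')=u(p)-\Psi(p)-v(p')-\kappa|D|^2/\rho^2.$$

We have $\omega(2B\rho)\le\max G+4B^2\kappa$, so it suffices to prove $\max G\le\omega(B\rho)+\kappa$. Suppose this fails. At a maximizer,

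$$u(p)-u(p')-\Psi(p)-\kappa|D|^2/\rho^2>\omega(B\rho)\ge0.$$

Hence $\Psi(p)<2$ and $B\rho<|D|<\rho\sqrt{2/\kappa}$.

Set $\theta=1/(\rho\sqrt V)$ if $S=\sqrt V/\rho$, and $\theta=0$ otherwise. Define

$$q(r)=p\quad(r>\rho),\qquad q(r)=p'+\theta rD\quad(r\le\rho).$$

Then $|q(r)-p|\le(1+\theta\rho)|D|\le3S^{-3/4}$, so $q(r)\in K$. Also

$$I=(n(\rho)+\theta^2V)|D|^2\le2|D|^2/\rho^2.$$

Let $\mathcal L$ be the following operator at $(p,p')$. Both points follow the flow. At rate $\nu(dr)$ both make a jump of size $r$, with types drawn from a maximal coupling of $p$ and $q(r)$. At a maximizer, $\mathcal LG\le0$.

We now compute $\mathcal L|D|^2$. The flow contributes at most $C|D|^2$. A jump with $r>\rho$ multiplies $D$ by $1-r$, so these jumps contribute at most $-R|D|^2$. For $r\le\rho$ we have $p-q(r)=(1-\theta r)D$, and the mean change in $|D|^2$ is

$$-r^2|D|^2-2\theta r^2(1-r)|D|^2+r^2|1-\theta r|\,\|D\|_1\le r^2|D|^2\Big(-\theta+\frac{1+\theta\rho}{4\rho}\Big).$$

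Here we used $r\le1/2$ and $\|D\|_1\le\sqrt d\,|D|\le|D|^2/(4\rho)$. Now $V/\rho\le S$, and either $R=S$ or $\theta V=S$. Hence

$$\mathcal L|D|^2\le\big(C-R-\tfrac34\theta V+\tfrac14S\big)|D|^2\le-\tfrac14S|D|^2.$$

With Eqn. 2 this gives

$$0\ge\mathcal LG\ge-C+\Big(\frac{\kappa S}4-\frac C\kappa\Big)\frac{|D|^2}{\rho^2}.$$

Since $|D|\ge\rho$ and $\kappa\le1$, we obtain $C_1^2=\kappa^2S\le C$, with $C$ independent of $C_1$. This is false for large $C_1$. □

**A truncated process** Fix $\rho\le s$ with $M=n(s)\ge1$, and write $n=n(\rho)$. Fix a smooth map $\pi:\Delta\to\Delta$, depending only on $z$, with all coordinates at least $a/2$ and with $\pi(p)=p$ on $K$.

Let $Y$ start at $p$ and follow the flow between jumps. Its jump times $t_1<t_2<\cdots$ form a Poisson process of rate $n$, and $t_0=0$. Independently, its jump sizes $r_j$ are i.i.d. from $\nu|_{(\rho,1]}/n$. The type $x_j$ is drawn from $\pi(Y_{t_j-})$.

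Call a jump *large* if $r_j>s$. Let $b=\lceil\sqrt M\rceil$, let $j_*$ be the index of the $(2b+1)$th large jump, and put $\tau=t_{j_*}$. Then $\mathbb E\tau\le5M^{-1/2}$ and $\mathbb Ej_*\le5n$.

**Lemma B.3** (Moving jump times). *The laws of $Y_\tau$ started from $p$ and from $p'$ differ in total variation by at most*

$$CM^{-1/2}+Cs^{-4}n^{3/4}|p-p'|.$$

*Proof.* **A good event.** Put $\varepsilon=s/(M\sqrt n)$ and $\ell=1+\lfloor\varepsilon n\rfloor$. Call the indices of the 2nd, 4th, …, $2b$th large jumps *pivots*. Let $\gamma\in(0,1/2)$ be a small constant depending on $Q$. Let $E$ be the event that:

1. for each pivot $k$, the sizes $r_j$ with $0<|j-k|<\ell$ sum to at most $\gamma s$;
2. $\tau\le\gamma$;
3. every $x\in\mathcal X$ is the type of some pivot.

A sum of $\ell-1$ independent sizes has mean at most $\varepsilon R(\rho)\le s/M$. So the sum to the right of a pivot exceeds $\gamma s/2$ with probability at most $2/(\gamma M)$. The same bound holds on the left. Indeed, a sum that reaches another large jump already exceeds $\gamma s/2$, and the run of sizes between consecutive large jumps has a law invariant under reversal. Therefore, for every starting point,

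$$\mathbb P(E^c)\le\frac{4b}{\gamma M}+\frac{\mathbb E\tau}\gamma+d(1-a/2)^b\le CM^{-1/2}.$$

Let $F\in C^1$ with $|F|\le1$. Let $D$ be a unit vector whose coordinates sum to zero, and let $\partial_D$ differentiate the starting point in direction $D$. It remains to prove

$$|\partial_D\,\mathbb E[F(Y_\tau);E]|\le Cs^{-4}n^{3/4}.\tag{3}$$

**Coordinates.** Condition on sizes satisfying condition 1. Each pivot is then at least $\ell$ indices from both neighboring large jumps. So the intervals of lengths

$$y_k=t_k-t_{k-\ell},\qquad y_k'=t_{k+\ell}-t_k\qquad(k\text{ a pivot})$$

do not overlap and lie in $[0,\tau]$. These lengths are independent $\mathrm{Gamma}(\ell,n)$ variables. They are independent of the relative positions of the jumps inside the intervals and of all other gaps, and we condition on those too.

Let $g$ be the joint density of the lengths, extended by zero. Put $\partial_k=\partial/\partial y_k'-\partial/\partial y_k$. Then $\partial_kt_j=-\alpha_{kj}$ for constants $\alpha_{kj}\in[0,1]$, with $\alpha_{kk}=1$ and $\alpha_{kj}=0$ for $|j-k|\ge\ell$. In particular $\partial_k\tau=0$.

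The Gamma density is unimodal with maximum at most $Cn/\sqrt\ell$. So the distributional derivative $\partial_kg$ is a signed measure with total variation

$$\|\partial_kg\|\le Cn/\sqrt\ell\le C\sqrt{n/\varepsilon}.\tag{4}$$

When $\ell=1$, this includes the boundary terms.

**Trading a change of starting point for changes of times.** Fix types satisfying condition 3, and work on $\{\tau\le\gamma\}$. With $W_j=\prod_{j<i\le j_*}(1-r_i)$,

$$Y_\tau=W_0\,pe^{\tau Q}+\sum_{j\le j_*}r_jW_j\,e_{x_j}e^{(\tau-t_j)Q}.\tag{5}$$

Suppose $W_0>0$. Then $\partial_kY_\tau=r_kW_k\xi_k$, where

$$\xi_k=\sum_j\alpha_{kj}\frac{r_jW_j}{r_kW_k}\,e_{x_j}Qe^{(\tau-t_j)Q}.$$

By condition 1, $W_j\le2W_k$ for $|j-k|<\ell$. So the weights with $j\ne k$ total at most $2\gamma$. It follows that $|\xi_k-e_{x_k}Q|\le C\gamma$ and $|\partial_{k'}\xi_k|\le C$ for all pivots $k,k'$, with $C$ independent of $\gamma$.

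By irreducibility, some $d-1$ rows of $Q$ form a basis of the sum-zero vectors. Choose one pivot of each corresponding type. For small $\gamma$, their vectors $\xi_k$ form a basis with bounded inverse. Since $\partial_DY_\tau=W_0De^{\tau Q}$ and $W_0/(r_kW_k)\le1/s$, there are smooth coefficients $c_k$ with

$$\partial_DY_\tau=\sum_kc_k\,\partial_kY_\tau,\qquad|c_k|+|\partial_kc_k|\le C/s.\tag{6}$$

Pivots not chosen have $c_k=0$. If $W_0=0$, Eqn. 6 holds with all $c_k=0$.

**Integration by parts.** Given sizes and times, the types have probability $\Pi=\prod_{j\le j_*}\pi_{x_j}(Y_{t_j-})$. Let $\partial$ be $\partial_D$ or any $\partial_k$. Each $Y_{t_j-}$ is a convex combination as in Eqn. 5, so $|\partial Y_{t_j-}|\le C$. Thus $\partial\log\Pi$ is a sum of $j_*$ bounded martingale differences under $\Pi$. It follows that

$$\sum_{\text{types}}\Pi=1,\qquad\sum_{\text{types}}|\partial\Pi|\le C\sqrt{j_*}.\tag{7}$$

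By Eqn. 6, the conditional version of the derivative in Eqn. 3 is

$$\sum_{\text{types}}\int1_E\Big(F(Y_\tau)\,\partial_D\Pi+\sum_kc_k\Pi\,\partial_k[F(Y_\tau)]\Big)g.$$

For fixed types, $1_E$ is constant in each direction $\partial_k$. Integrating by parts in these directions and using Eqns. 4, 6 and 7 bounds the expression in absolute value by

$$\frac{Cb}s\big(\sqrt{j_*}+\sqrt{n/\varepsilon}\big).$$

The expectation of this is at most $CMs^{-3/2}n^{3/4}$. Since $M\le s^{-2}$, Eqn. 3 follows. □

**Lemma B.4** (Crossing many scales). *For $\rho\le s$ with $n(s)\ge1$,*

$$\omega\big(s^5n(\rho)^{-3/4}\big)\le\omega(B\rho)+Cn(s)^{-1/16}.$$

*Proof.* Keep the notation above. We may assume $M$ is large, so $s\le M^{-1/2}$ is small. Put $\delta=s^5n^{-3/4}$, $V=V(\rho)$ and $h=\sqrt V M^{-1/8}$. We first show

$$\omega(\delta)\le\omega(Bh)+CM^{-1/4}.\tag{8}$$

If $nV>1$, then $\delta\le h$ and there is nothing to prove. So assume $nV\le1$. It suffices to consider $p,p'$ with $|p-p'|\le\delta$ and $\Psi(p)<2$. All their coordinates exceed $2a$.

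Start $Y$ and a second process $\tilde Y$ at $p$. At time $t_j$, let $\tilde Y$ make the same jump $J_{r_j,x_j}$ as $Y$. Between these times, let it run as the Fleming–Viot process for $\Lambda|_{(0,\rho]}$ and $Q$, using independent randomness. Let $\sigma$ be the minimum of $\tau$, $1$, and the exit time of $Y$ from $K$.

Before $\sigma$, the jumps of $Y$ have mean zero. Dynkin's formula gives $\mathbb E|Y_\sigma-p|^2\le C\,\mathbb E\sigma\le CM^{-1/2}$. By Markov's inequality, $\mathbb P(\sigma<\tau)\le CM^{-1/2}$.

The common jumps contract $\tilde Y-Y$, and the other jumps have mean zero. So the generator applied to $|\tilde Y-Y|^2$ is at most $C|\tilde Y-Y|^2+2V$. By Gronwall's inequality on $[0,1]$,

$$\sup_t\mathbb E|\tilde Y_{t\wedge\sigma}-Y_{t\wedge\sigma}|^2\le CV\,\mathbb E\sigma\le CVM^{-1/2}.\tag{9}$$

Before $\sigma$, the generator acts on functions of $\tilde Y$ as $\tilde L$, with $q(r)=Y$ for $r>\rho$ and $q(r)=\tilde Y$ otherwise. Here $I=n|\tilde Y-Y|^2$. By Eqn. 9 and $nV\le1$, we have $\mathbb E\int_0^\sigma I\,dt\le CM^{-1/2}$.

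Apply Dynkin's formula and Eqn. 2 to both $u$ and $-u$, with $\kappa=M^{-1/4}$. Replacing $\sigma$ by $\tau$ costs $CM^{-1/2}$, so

$$|\mathbb Eu(\tilde Y_\tau)-u(p)|\le CM^{-1/4}.$$

The two second-moment bounds also give

$$|\mathbb E\Psi(\tilde Y_\tau)-\Psi(p)|\le CM^{-1/4},\qquad\mathbb P(|\tilde Y_\tau-Y_\tau|>h)\le CM^{-1/4}.$$

The same estimates hold for the endpoints $(Y',\tilde Y')$ of the construction started at $p'$. By Lemma B.3, the two pairs of endpoints can be coupled so that $Y_\tau=Y'$ except with probability $CM^{-1/2}+Cs\le CM^{-1/2}$. Then $|\tilde Y_\tau-\tilde Y'|\le2h\le Bh$ except with probability $CM^{-1/4}$. Therefore

$$u(p)-u(p')-\Psi(p)\le\mathbb E[u(\tilde Y_\tau)-u(\tilde Y')-\Psi(\tilde Y_\tau)]+CM^{-1/4}\le\omega(Bh)+CM^{-1/4},$$

which is Eqn. 8.

If $h\le\rho$ we are done. Otherwise apply Lemma B.2 at each $\rho_i=2^i\rho<h$, $i\ge0$. Since $S(\rho_i)\ge\sqrt V/\rho_i=M^{1/8}h/\rho_i$, the errors are bounded by a geometric series with sum at most $CM^{-1/16}$. □

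*Proof of Proposition B.1.* Put $w(h)=\omega(Bh)$. For small $s$ and $\rho\le s$, Lemmas B.2 and B.4 give

$$w(2\rho)\le w(\rho)+C(\rho\,n(\rho))^{-1/2},\tag{10}$$

$$w\big(s^6n(\rho)^{-3/4}\big)\le w(\rho)+Cn(s)^{-1/16}.\tag{11}$$

We claim that for small $h$,

$$w(h)\le w(h^{1.1})+Cn(h^{1/60})^{-1/16}.\tag{12}$$

Let $s=h^{1/60}$, and let $\rho_*$ be the least $\rho\ge h^{1.1}$ with $n(\rho)\le h^{-1.2}$. It exists because $n$ is right-continuous, and $\rho_*\le h^{0.6}\le s$. Since $s^6n(\rho_*)^{-3/4}\ge h$, Eqn. 11 gives $w(h)\le w(\rho_*)+Cn(s)^{-1/16}$.

If $\rho_*>h^{1.1}$, then $\rho\,n(\rho)\ge h^{-0.1}/2$ on $[h^{1.1}/2,\rho_*)$. Repeated use of Eqn. 10 gives

$$w(\rho_*)\le w(h^{1.1})+Ch^{0.05}\log(1/h).$$

Since $n(s)^{-1/16}\ge h^{1/480}$, Eqn. 12 follows.

For large $j$, define

$$\eta_j=\min\{\rho:n(\rho)\le2^j\},\qquad s_j=\eta_j/2,\qquad h_j=s_j^{60}.$$

Because $\nu$ is infinite, these numbers are positive. They tend to zero, and $n(s_j)>2^j$. Put $h=\min(h_j,\eta_{j+1})$. We have

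$$w(h_j)\le w(h)+C2^{-j/16}.$$

This is trivial if $h=h_j$. Otherwise it follows from Eqn. 11 with $s=s_j$ and $\rho=\eta_{j+1}$, since $n(\rho)\le2^{j+1}\le2s_j^{-2}$ implies $s_j^6n(\rho)^{-3/4}\ge h_j$.

Next, $h_{j+1}\ge(h/2)^{60}\ge h^{120}$ and $1.1^{51}>120$. So 51 applications of Eqn. 12 lead from $h$ to below $h_{j+1}$. Each starts at a scale at most $h_j$, and so costs at most $C2^{-j/16}$. Altogether,

$$w(h_j)\le w(h_{j+1})+C2^{-j/16}.$$

Summing and using $w(0+)=0$ gives $w(h_j)\le C2^{-j/16}$.

The numbers $h_j$ and $C$ do not depend on $u$. Take $u=\pm U_\lambda F$ for a polynomial $F$ with $|F|\le1$, and take $p=z$ in the definition of $\omega$. Then

$$|U_\lambda F(z)-U_\lambda F(p')|\le C2^{-j/16}\quad\text{whenever }|z-p'|\le h_j.$$

Polynomials are dense in $C(\Delta)$, so this bounds the total variation distance between the two resolvent measures. The bound therefore holds for all Borel $F$ with $|F|\le1$. Since $z\in\Delta^\circ$ was arbitrary, the proposition follows. □

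### B.2 Proof of Theorem 3.1

*Outline: Steps 1–4 treat Asm. 2.1(i). We show that $m$ lives on the interior and has full support, and then use Prop. B.1 to compare its null sets with those of Lebesgue measure. Step 5 treats the remaining case directly.*

**Step 1: $m(\partial\Delta)=0$.** Fix $x$ and let $\phi_k(p)=(1-p_x)^k/k$ for $k\ge2$. The flow term of $L\phi_k$ converges boundedly to $-(pQ)_x1\{p_x=0\}$.

A jump of size $r$ changes $p_x$ with mean zero and variance $r^2p_x(1-p_x)$. By Taylor's theorem, the diffusion term and the jumps with $r\le1/2$ contribute at most $kp_x(1-p_x/2)^{k-2}$ in absolute value. This tends to zero boundedly. The other jumps contribute $O(1/k)$.

From $\int L\phi_k\,dm=0$ we obtain

$$\int1\{p_x=0\}\sum_{y\ne x}p_yQ_{yx}\,m(dp)=0.$$

So $m$-a.s., $p_x=0$ forces $p_y=0$ whenever $Q_{yx}>0$. By irreducibility, one zero coordinate would force all coordinates to vanish, which is impossible.

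**Step 2: $\operatorname{supp}m=\Delta$.** Suppose first that $\nu$ is infinite. Let $\phi\ge0$ be smooth and vanish near $\operatorname{supp}m$. Then

$$0=\int L\phi\,dm=\iint\sum_xp_x\phi(J_{r,x}p)\,\nu(dr)\,m(dp).$$

By Step 1 and continuity, $\operatorname{supp}m$ is invariant under every $J_{r,x}$ with $r\in\operatorname{supp}\nu$. Choose such an $r$ in $(0,1/d]$. Every point of $\Delta$ has a coordinate of at least $1/d$, so

$$\Delta=\bigcup_xJ_{r,x}\Delta\qquad(0<r\le1/d).\tag{13}$$

Iterating these contractions shows that $\operatorname{supp}m$ is dense.

Now suppose that $\Lambda(\{0\})>0$ and $\operatorname{supp}m\ne\Delta$. By Step 1 and connectedness, there is a point $c$ at distance $\varrho_0>0$ from $\operatorname{supp}m$ whose closed ball of radius $2\varrho_0$ lies in $\Delta^\circ$. Put $y=\varrho^2-|p-c|^2$, with $\varrho$ slightly larger than $\varrho_0$.

The diffusion term is uniformly elliptic on that ball, and $|\nabla y|\ge2\varrho_0$ on $\operatorname{supp}m$. By convexity of $t\mapsto t_+^3$, on $\operatorname{supp}m$ we have

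$$L(y_+^3)\ge3y_+^2Ly+c'y_+.$$

Here $c'>0$ and the bounded function $Ly$ do not depend on $\varrho$, and $y\le\varrho^2-\varrho_0^2$. For $\varrho$ close to $\varrho_0$, the right side is nonnegative on $\operatorname{supp}m$ and positive on a set of positive $m$-measure. This contradicts $\int L(y_+^3)\,dm=0$.

**Step 3: an adjoint bound.** Let $\chi\in C_c^\infty(\Delta^\circ)$. We claim that there is a finite signed measure $\mu_\chi$, with bounded density on each compact subset of $\Delta^\circ$, such that

$$\int\chi\,L\phi\,dp=\int\phi\,d\mu_\chi\qquad(\phi\in C^2).\tag{14}$$

For the differential terms this is integration by parts. For $r<1$, a change of variables gives $\int\chi\sum_xp_x\phi(J_{r,x}p)\,dp=\int\phi\,\chi_r\,dp$, where

$$\chi_r(p)=(1-r)^{-d}\sum_x(p_x-r)\,\chi\Big(\frac{p-re_x}{1-r}\Big).$$

We have $\chi_0=\chi$, and the $r$-derivative at $0$ is

$$d\cdot\chi-d\cdot\chi+\sum_xp_x(p-e_x)\cdot\nabla\chi=0.$$

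So $\chi_r-\chi=O(r^2)$ uniformly for $r\le1/2$, and this is $\nu$-integrable. Jumps with $r>1/2$ have finite total rate. They reach a point with all coordinates at least $a'>0$ only if $r\le1-a'$, and $\chi_r$ is uniformly bounded for such $r$. This proves the claim.

**Step 4: null sets.** Suppose $m(A)=0$. Then $U_\lambda1_A=0$ $m$-a.e. By Prop. B.1 and Step 2, it vanishes on all of $\Delta^\circ$. Eqn. 14 gives

$$\Big|\int\chi\,(\lambda U_\lambda F-F)\,dp\Big|\le\|\mu_\chi\|/\lambda$$

for polynomials $0\le F\le1$. This extends to Borel $0\le F\le1$ by bounded pointwise limits. Taking $F=1_A$ and $\lambda\to\infty$ gives $\int_A\chi\,dp=0$ for all $\chi$. So $A$ is Lebesgue null.

For the converse, fix $z\in\Delta^\circ$, and take $\Psi$ and $K$ as in Appx. B.1. Let $C_0=\sup|L\Psi|$. For a polynomial $0\le F\le1$, put

$$y=\lambda U_\lambda F-\Psi-C_0/\lambda.$$

Then $y\le1$, $\{y>0\}\subset K$, and $Ly\ge\lambda(y-F)$. By convexity, $L(y_+^3)\ge3\lambda y_+^2(y-F)$. Apply Eqn. 14 with $0\le\chi\le1$ and $\chi=1$ on $K$:

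$$3\lambda\int(y_+^3-F)\,dp\le\int\chi\,L(y_+^3)\,dp\le C_2\int y_+^3\,dp.$$

The constant $C_2$ does not depend on $F$ or $\lambda$. Hence $\int y_+^3\,dp\le\frac32\int F\,dp$ for $\lambda\ge C_2$. This too extends to Borel $0\le F\le1$.

Take $F=1_A$ with $A$ Lebesgue null. Then $y\le0$ a.e., and Prop. B.1 gives $y(z)\le0$. That is, $\lambda U_\lambda1_A(z)\le C_0/\lambda$. So $\lambda U_\lambda1_A\to0$ pointwise on $\Delta^\circ$. By Step 1 and dominated convergence,

$$m(A)=\int\lambda U_\lambda1_A\,dm\to0.$$

This proves the theorem under Asm. 2.1(i).

**Step 5: finite jump rate.** Suppose Asm. 2.1(i) fails, so that $\Lambda(\{0\})=0$ and $\bar n=\nu((0,1])<\infty$. Let $\mathsf J$ be the kernel of one jump, and let $\mathsf R$ be the kernel of the flow run for an exponential time of rate $\bar n$. For polynomials $F$, we have $L\mathsf RF=\bar n(\mathsf{JR}F-F)$. Hence

$$m=m\mathsf{JR}.\tag{15}$$

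Now assume Asm. 2.1(ii), and iterate Eqn. 15 $k$ times. Given the starting point, sizes and types, the ages of the $k$ jumps have a joint density. As in Eqn. 5, the endpoint is an analytic function of these ages. At the origin, its derivative in the $j$th age, for $j\ge2$, is $r_jW_je_{x_j}Q$. Here $r_jW_j>0$, because $\Lambda(\{1\})=0$.

If every type occurs among $x_2,\dots,x_k$, the derivative has rank $d-1$ at the origin. By analyticity it then has that rank almost everywhere, so the endpoint has a density. For $j\ge2$, given the history up to jump $j-1$, each type has probability at least

$$\min_{y,x}\int_0^\infty\bar ne^{-\bar nt}(e^{tQ})_{yx}\,dt>0.$$

So the probability of missing a type tends to zero as $k\to\infty$. Thus $m$ has a density, and so does $m\mathsf J$.

Let $H$ be the set where the density of $m$ is positive, and let $A=\Delta\setminus H$. By Eqn. 15, for a.e. $t$ the image of $m\mathsf J$ under the time-$t$ flow gives $A$ no mass. Since $m\mathsf J$ has a density, these images converge to it in total variation as $t\to0$. So $m\mathsf J(A)=0$. It follows that for $\nu$-a.e. $r$ and every $x$, $J_{r,x}H\subset H$ up to a null set.

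Fix such an $r\le1/d$. By Eqn. 13, every point of $\Delta$ lies in arbitrarily small scaled copies of $\Delta$ in which $H$ has relative volume at least $\operatorname{vol}(H)/\operatorname{vol}(\Delta)>0$. So $A$ has no Lebesgue density point, and is null. □

### B.3 Proof of Theorem 3.3

**Part (a).** Here $\Lambda(\{0\})=0$ and $\nu$ is finite, so Eqn. 15 holds. Thus $m$ is carried by points $pe^{tQ}$ with $\max_xp_x\ge r_0$.

Let $c$ be the uniform distribution on some $d-1$ sequences, and suppose that such points $p^{(i)}e^{t_iQ}$ converge to $c$. For each $\epsilon>0$, the entries of $e^{tQ}$ are bounded away from zero on $t\ge\epsilon$. Since $c$ has a zero coordinate, $t_i\to0$. Then $p^{(i)}\to c$, which is impossible because $1/(d-1)<r_0$.

So the closed set $\operatorname{supp}m_{\Lambda,Q_f}$ omits $c$, and hence omits some $\tilde p\in\Delta^\circ$. Take $\tilde f=\beta^{-1}\log\tilde p$. The flow of $Q_{\tilde f}$ converges to $\tilde p$, so Eqn. 15 gives $\tilde p\in\operatorname{supp}m_{\Lambda,Q_{\tilde f}}$. The two laws of $p_0$ have different supports. Since $p_0$ is a function of the data, the two laws of the data are not equivalent.

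**Part (b).** Let $b_1=2$, $b_{k+1}=b_k^{k+1}$ and $t_k=b_k^{-2}$. Build a tree with its root at height 1 and $b_k$ nodes at height $t_k$, each having $b_{k+1}/b_k$ children. Take as leaves the endpoints, at height 0, of i.i.d. uniformly chosen descending paths. This prior is exchangeable.

Let $Y_k$ be the empirical distribution of the sequences at height $t_k$. The vector $p_0$ is the average of the limiting leaf frequencies below the $b_{k+1}$ edges that descend from that height. Given the sequences at height $t_k$, these frequencies are independent, and their average has mean $Y_ke^{t_kQ}$. Hence

$$\mathbb E|p_0-Y_ke^{t_kQ}|^2\le1/b_{k+1}.$$

By Chebyshev's inequality and the Borel–Cantelli lemma, a.s. for all large $k$,

$$|p_0-Y_ke^{t_kQ}|\le b_{k+1}^{-1/3}=t_k^{(k+1)/6}.\tag{16}$$

In particular, $|p_0-Y_k|=O(t_k)=o(1/b_k)$. The coordinates of $Y_k$ are multiples of $1/b_k$. So for large $k$, $Y_k$ equals the vector $\hat Y_k$ obtained by rounding each coordinate of $p_0$ to the nearest such multiple.

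Eqn. 16 now gives $\hat Y_k=p_0e^{-t_kQ}+o(t_k^j)$ for every fixed $j$. Therefore

$$\frac{(-1)^j}{j!}\,p_0Q^j=\lim_{k\to\infty}t_k^{-j}\Big(\hat Y_k-\sum_{i<j}\frac{(-t_k)^i}{i!}\,p_0Q^i\Big).$$

By induction on $j$, each $p_0Q^j$ is a.s. equal to a Borel function of $p_0$, and that function does not depend on $Q$. The same is then true of

$$p^\infty=\lim_{t\to\infty}\sum_{j\ge0}\frac{t^j}{j!}\,p_0Q^j.$$

This defines $\Phi$, with an arbitrary fixed value wherever one of the limits fails to exist. □
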